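# One Champion per Feature: Dominating Sets in the Distinguishing Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose winners under the Distinguishing Feature (DF) model of Parhi and Rajkumar. In this model items are points of $\mathbb R^d$, and each comparison is decided by the feature in which the two items differ most. For $d\ge3$ there may be no best item, so we ask how many items must be shortlisted for every other item to lose to one of them. We prove that the worst-case answer is exactly $d$ for every $d\ge 3$. In fact, each feature can be assigned a *champion* so that every remaining item loses to some champion on that champion's own feature. As an application we solve a problem of Pálvölgyi and Gyárfás: the largest domination number of a parity tournament is $4$. The previous upper bound was $17$. We also lower the bound on the three-dimensional box-cover number from $64$ to $38$, and the domination bounds for five and seven voters from $12$ and $44$ to $10$ and $35$.

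## 1. Introduction

Pairwise comparisons are often collected in order to pick a winner. Under the Bradley–Terry–Luce (BTL) model a winner always exists, since the item with the top score is favoured against every other item. Parhi & Rajkumar (2023) extend BTL by giving each item $d$ scores, called features, and letting the feature with the largest absolute difference decide each comparison. Their DF model produces cycles once $d\ge3$, and then every item may lose to another.

The natural substitute for a winner is a *dominating set*: a shortlist such that every item left off it loses to some item on it. A general tournament on $n$ items may need a shortlist of size about $\log_2 n$. We ask:

> *How long a shortlist can $d$ features force?*

Listing the leader in each feature does not work. Among $(3,0)$, $(0,3)$ and $(2,2)$, the third item leads in neither feature and beats both leaders.

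**Main Contributions:** We first show that one item per feature suffices if the items are chosen differently. They can be read off an optimal strategy of a single zero-sum game. We then construct, for every $d\ge3$, a DF tournament in which any $d-1$ items are all beaten by a common item. The answer to the question is therefore exactly $d$. The construction also gives a forbidden tournament in every dimension.

Next we apply the result to older tournament classes. Pálvölgyi & Gyárfás (2014) asked for the largest domination number of a parity tournament. They proved that it is at most $17$ and noted that it might be $3$. Our theorem gives the upper bound $4$, and a second construction attains it. We also obtain improved bounds for box covers and for small electorates.

Finally, we explain how to find the shortlist from the embeddings, or approximately from comparisons within a sample of items.

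## 2. Related Work

**Prior work on intransitive preference models:** Parhi & Rajkumar (2023) prove that cycles require three features and exhibit an 8-node tournament that three features cannot realize. They leave the structure of DF tournaments as future work. Related models include the blade–chest model (Chen & Joachims, 2016) and low-rank tournaments (Rajkumar et al., 2021). We know of no earlier study of domination under the DF model.

**Prior work on domination:** Erdős (1963) showed that the largest domination number of an $n$-vertex tournament has order $\log n$. For majority tournaments of $r$ voters, Alon et al. (2006) proved the bound $O(r\log r)$ and found the exact value $3$ for $r=3$. Ai & Yi (2026) proved a matching lower bound of order $r\log r$. For five and seven voters, the best upper bounds we know of are $12$ and $44$ (Fidler, 2011; see Bachmeier et al., 2019).

Two general methods apply to DF tournaments. First, the arcs decided by one feature form a partial order, so the theorem of Bousquet et al. (2019) gives the bound $O(d^{d+2}\log d)$. Second, Alon et al. round a fractional dominating set using VC dimension. Combined with the matrix of rank at most $2d$ in Section 4, their method gives $O(d)$, but not the exact value. It is also the method behind the bound $17$ for parity tournaments.

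**Ideas used from elsewhere:** Treating a tournament as a symmetric game is classical (Fisher & Ryan, 1995). Replacing maxima by sums of large powers is standard in tropical linear programming (Allamigeon et al., 2015). Keeping one largest term per coordinate is the idea of the tropical Carathéodory theorem (Develin & Sturmfels, 2004). Our lower bounds divide a budget among several fronts, as in the Colonel Blotto game (Borel, 1921). Substituting cyclic triangles for vertices is a standard device, which Pálvölgyi and Gyárfás also use.

## 3. Problem Setting and Preliminaries

There are $n$ items, and item $x$ has an embedding $\mathbf e_x=(e_{x,1},\dots,e_{x,d})\in\mathbb R^d$. We write $[d]=\{1,\dots,d\}$.

**DF Tournaments:** Let $k^*$ maximize $|e_{x,k}-e_{y,k}|$. The DF model prefers $x$ to $y$ with probability $P_{xy}=\phi(e_{x,k^*}-e_{y,k^*})$. We assume only that $\phi(s)>1/2$ exactly when $s>0$, as holds for the logistic link. We say that $x$ *beats* $y$, written $x\succ y$, if $P_{xy}>1/2$. Put

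$$\Delta(x,y)=\max_k\,(e_{x,k}-e_{y,k})+\min_k\,(e_{x,k}-e_{y,k}).$$

The embeddings are *tie-free* if $\Delta(x,y)\ne0$ for all $x\ne y$. In that case

$$x\succ y\iff\Delta(x,y)>0,$$

and we call the result a *DF tournament of dimension $d$*. For $d\le2$, $\Delta$ is a difference of scores, so the tournament is transitive.

**Ties:** Breaking ties by a fixed priority among the features gives the same class of tournaments, because the priority can be imposed by rescaling the features by factors close to $1$. Any embeddings can also be made tie-free by an arbitrarily small perturbation. A small enough perturbation preserves every strict inequality $\Delta(x,y)>0$.

**Domination:** A set $S$ *dominates* an item $y$ if $y\in S$ or some member of $S$ beats $y$. The *domination number* $\gamma(\mathbf T)$ is the least size of a set that dominates every item of $\mathbf T$. An item that beats all members of $S$ is a *common in-neighbour* of $S$. Thus $S$ is dominating if and only if it has no common in-neighbour.

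## 4. Dominating Sets under the DF Model

All proofs are in the appendix. We begin with the upper bound.

**Theorem 4.1.** *For any embeddings of finitely many items in $\mathbb R^d$, there are items $c_1,\dots,c_d$, not necessarily distinct, such that every item $y$ satisfies*

$$e_{c_k,k}-e_{y,k}=\|\mathbf e_{c_k}-\mathbf e_y\|_\infty\qquad\text{for some }k\in[d].$$

*In particular, every DF tournament of dimension $d$ has a dominating set of size at most $d$.*

We call $c_k$ the *champion* of feature $k$. To find the champions, take a large $\beta>1$ and consider the symmetric zero-sum game with payoffs

$$M(x,y)=\sum_{k=1}^d\left(\beta^{\,e_{x,k}-e_{y,k}}-\beta^{\,e_{y,k}-e_{x,k}}\right).\tag{1}$$

If $\mu$ is an optimal mixed strategy, then $c_k$ can be any item maximizing $\mu(x)\beta^{e_{x,k}}$.

For the lower bound, we let each item excel in one feature and divide a fixed budget among its possible opponents.

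**Budget Tournaments:** Let $d\ge3$ and $N\ge1$ be integers. For distinct $i,j\in[d]$ fix $\tau_{ij}\in\{0,1\}$ such that

$$\tau_{ij}+\tau_{ji}=1,\qquad \tau_{j-1,j}=0\quad(\text{indices modulo }d).\tag{2}$$

These conditions are consistent because $d\ge3$. The items are the pairs $(i,\mathbf v)$, where $i\in[d]$ is the *type* and $\mathbf v\in\mathbb Z_{\ge0}^d$ has total $|\mathbf v|=\sum_jv_j\le N$. The embedding of $(i,\mathbf v)$ has

$$\text{feature } i:\quad 10N^2-Nv_i,\qquad\qquad \text{feature } j\ne i:\quad Nv_i+v_j-\tfrac12\tau_{ij}.\tag{3}$$

Let $\mathbf B(d,N)$ be the DF tournament of any sufficiently small tie-free perturbation of (3).

**Theorem 4.2.** *Let $d\ge3$.*

1. *In $\mathbf B(d,d^3)$, every set of at most $d-1$ items has a common in-neighbour.*
2. *In $\mathbf B(d,d)$, every set of at most $d/4$ items has a common in-neighbour.*

Together these theorems give our main result.

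**Theorem 4.3.** *For every $d\ge3$, the largest domination number of a DF tournament of dimension $d$ is exactly $d$. Among those with $n\ge3$ items it is $\Theta(\min\{d,\log n\})$, with absolute implied constants.*

**Remark:** The tournament $\mathbf B(d,d^3)$ is realized in dimension $d$ and forbidden in dimension $d-1$. So every feature after the second strictly enlarges the class of tournaments. More generally, $\gamma(\mathbf T)$ is a lower bound on the number of features needed to realize $\mathbf T$, and it depends only on the outcomes.

## 5. Parity and Majority Tournaments

A *parity tournament* is defined on a finite set of points in $\mathbb R^3$, no two of which agree in any coordinate. The point $x$ beats $y$ if it is larger in an odd number of coordinates, that is, if

$$(x_1-y_1)(x_2-y_2)(x_3-y_3)>0.$$

Using "even" in place of "odd" gives the same class, by negating the points. A *majority tournament of $2h-1$ voters* is defined by $2h-1$ linear orders, and $x$ beats $y$ if at least $h$ of them rank $x$ higher. Both are instances of the DF model.

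**Proposition 5.1.** *Every parity tournament is a DF tournament of dimension $4$. Every majority tournament of $2h-1$ voters is a DF tournament of dimension $\binom{2h-1}{h}$.*

Parity tournaments use special embeddings, so Theorem 4.2 gives no lower bound for them. A different budget construction does, and it settles Problem 1 of Pálvölgyi & Gyárfás (2014).

**Theorem 5.2.** *The largest domination number of a parity tournament is $4$.*

The *box-cover number* $g(3)$ of Bárány & Lehel (1987) is the least $g$ with the following property. Every finite $X\subset\mathbb R^3$ has a subset $Y$ of at most $g$ points such that each point of $X$ lies in the closed axis-parallel box spanned by two points of $Y$. Pálvölgyi and Gyárfás proved $g(3)\le64$.

**Corollary 5.3.** *We have $g(3)\le38$. Every majority tournament of five voters has a dominating set of size at most $10$, and every majority tournament of seven voters has one of size at most $35$.*

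**Remark:** For three voters the same argument recovers the sharp bound $3$ of Alon et al. For large electorates their bound is much better than ours.

## 6. Finding a Dominating Set

If the embeddings are known, the champions come from one linear program, namely the game (1). For integer features in $[-L,L]$, the proof of Theorem 4.1 allows $\beta=nd+1$. The running time is then polynomial in $n$, $d$ and $L$.

If only the relation $\succ$ can be observed, we can work within a sample. The following is the sample compression argument of Littlestone & Warmuth (1986), with Theorem 4.1 supplying the compression.

**Proposition 6.1.** *Draw $m\ge d$ items independently from any distribution on a DF tournament of dimension $d$. Some set of at most $d$ sampled items dominates the sample. For $0<\varepsilon<1$, with probability at least $1-m^d(1-\varepsilon)^{m-d}$, every such set dominates items of total probability at least $1-\varepsilon$.*

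Thus $m=O\big((d\log(d/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ samples suffice for confidence $1-\delta$ when $\varepsilon,\delta\le 1/2$, however many items there are.

## 7. Conclusion

Under the DF model, one champion per feature takes the place of the single BTL winner, and for $d\ge3$ no shorter list works in general. The same theorem, with a matching construction, determines the largest domination number of parity tournaments. We leave three questions open:

- Can champions be found in polynomial time when the features are written in binary and $d$ is part of the input?
- Can domination number $d$ be attained with $2^{O(d)}$ items? Our example has $d^{O(d)}$.
- What are the exact values in Corollary 5.3?

## A. Appendix

### Proof of Theorem 4.1

*Proof.* Call the numbers $\|\mathbf e_x-\mathbf e_y\|_\infty-(e_{x,k}-e_{y,k})$ *gaps*. There are finitely many gaps, and all are nonnegative. Choose $\beta>1$ so large that $\log_\beta(nd)$ is smaller than every positive gap.

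The matrix (1) is skew-symmetric, so the game has value $0$. By the minimax theorem there is a probability vector $\mu$ with $\sum_x\mu(x)M(x,y)\ge0$ for every item $y$. That is,

$$\sum_{x,j}\mu(x)\,\beta^{\,e_{y,j}-e_{x,j}}\ \le\ \sum_{x,j}\mu(x)\,\beta^{\,e_{x,j}-e_{y,j}}.\tag{4}$$

For each $j$, let $c_j$ maximize $\mu(x)\beta^{e_{x,j}}$. Then $\mu(c_j)>0$.

Fix an item $y$. For each $j$, the term $(x,j)$ on the right of (4) is largest at $x=c_j$, whatever $y$ is. So the largest of all $nd$ terms on the right has the form

$$W=\mu(c_k)\,\beta^{z_k},\qquad\text{where }\mathbf z=\mathbf e_{c_k}-\mathbf e_y,$$

for some $k$. Comparing $W$ with the term $(c_k,j)$ on the right gives $z_j\le z_k$ for all $j$.

The right side of (4) is at most $ndW$, so each term on the left is at most $ndW$. For the term $(c_k,j)$ this reads $\mu(c_k)\beta^{-z_j}\le nd\,\mu(c_k)\beta^{z_k}$. Hence $-z_j\le z_k+\log_\beta(nd)$ for all $j$.

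The two estimates give $\|\mathbf z\|_\infty-z_k\le\log_\beta(nd)$. The left side is a gap, so it is $0$. This proves the first statement.

The equality $z_k=\|\mathbf z\|_\infty$ implies $\Delta(c_k,y)\ge0$. If the embeddings are tie-free, then $y=c_k$ or $c_k\succ y$. $\square$

### Proof of Theorem 4.2

*Proof.* We first establish two rules for $\mathbf B(d,N)$.

- **(B1)** For $i\ne j$, $(i,\mathbf u)\succ(j,\mathbf v)$ if and only if $u_j\ge v_i+\tau_{ij}$.
- **(B2)** If $u_i>v_i$, and also $u_j>v_j$ for some $j\ne i$, then $(i,\mathbf u)\succ(i,\mathbf v)$.

In each case let $\mathbf z$ be the difference of the two unperturbed embeddings (3).

For (B1), we have $z_i\ge7N^2$, $z_j\le-7N^2$, and $|z_l|\le4N^2$ for $l\ne i,j$. Therefore

$$\Delta=z_i+z_j=u_j-v_i+\tfrac12(\tau_{ji}-\tau_{ij})=u_j-v_i-\tau_{ij}+\tfrac12 .$$

This is nonzero, and it is positive exactly when $u_j\ge v_i+\tau_{ij}$.

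For (B2), we have $z_i=-N(u_i-v_i)<0$, while $z_l=N(u_i-v_i)+u_l-v_l\ge0$ for $l\ne i$. Therefore $\Delta=\max_{l\ne i}(u_l-v_l)>0$.

Both rules come from strict inequalities, so they survive the perturbation.

Now let $S$ be a nonempty set of items, and let $I$ be the set of types occurring in $S$. For $i\in I$ and $k\in[d]$ put

$$m_{ik}=\max\{v_k:(i,\mathbf v)\in S\}.$$

Bounding each maximum by a sum gives $\sum_{i,k}m_{ik}\le|S|N$. For each $k\in[d]$ define a *candidate* $(k,\mathbf u^k)$ by

$$u^k_i=m_{ik}+1\quad(i\in I),\qquad u^k_i=0\quad(i\notin I).$$

A candidate is an item if its total is at most $N$. In that case, by (B1), it beats every member of $S$ whose type is not $k$.

**Part 1:** Let $N=d^3$ and $|S|\le d-1$. If $I=\{j\}$, take the item of type $j-1$ that puts its whole budget on entry $j$. It beats all of $S$ by (B1) and (2). So assume $|I|\ge2$.

Call $k\in I$ *exceptional* if $m_{ki}>m_{ik}$ for every $i\in I\setminus\{k\}$. Two distinct types cannot both be exceptional.

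If $k\in I$ is not exceptional, choose $i\in I\setminus\{k\}$ with $m_{ik}\ge m_{ki}$. Every $(k,\mathbf v)\in S$ then has $u^k_k>m_{kk}\ge v_k$ and $u^k_i>m_{ki}\ge v_i$. So the candidate satisfies the hypothesis of (B2) against all members of $S$ of its own type.

If $k$ is exceptional, we enlarge its candidate. For each $(k,\mathbf v)\in S$, choose $j\ne k$ with $v_j\le N/(d-1)$ and add $v_j+1$ to $u^k_j$. The candidate now satisfies the hypothesis of (B2) against all members of $S$ of type $k$. Its inequalities in (B1) still hold. There are at most $d-2$ additions, because $S$ contains another type.

After this step,

$$\begin{aligned}\sum_{k=1}^d|\mathbf u^k|&\le(d-1)N+d(d-1)+(d-2)\Big(\frac N{d-1}+1\Big)\\&=dN-\frac N{d-1}+d^2-2\ <\ dN,\end{aligned}$$

since $N/(d-1)>d^2$. Some candidate therefore has total less than $N$. It is an item, and it beats every member of $S$.

**Part 2:** Let $N=d$ and $|S|\le d/4$. At least $3d/4$ types lie outside $I$, and $\sum_{i,k}m_{ik}\le d^2/4$. So some $k\notin I$ has $\sum_im_{ik}\le d/3$. Then $|\mathbf u^k|\le d/3+d/4<N$, and this candidate beats every member of $S$. $\square$

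### Proof of Theorem 4.3

*Proof.* The exact value follows from Theorem 4.1 and part 1 of Theorem 4.2.

Every tournament on $n$ items has a dominating set of size $O(\log n)$. To build one, repeatedly choose an item that beats at least half of the other undominated items. With Theorem 4.1, this gives the upper bound $O(\min\{d,\log n\})$.

For the lower bound we may assume $n\ge192$. Let $d'\le d$ be the largest integer with $d'4^{d'}\le n$. Then $d'\ge3$ and $d'=\Theta(\min\{d,\log n\})$. The tournament $\mathbf B(d',d')$ has $d'\binom{2d'}{d'}\le n$ items and domination number greater than $d'/4$.

Repeat a feature to reach dimension $d$, which does not change $\Delta$. To reach $n$ items, add points $(-R,\dots,-R)$ for distinct large values of $R$. These beat none of the original items, so the domination number does not decrease. $\square$

### Proof of Proposition 5.1

*Proof.* **Parity:** The four sign vectors with product $+1$ are

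$$\mathbf s^1=(1,1,1),\quad \mathbf s^2=(1,-1,-1),\quad \mathbf s^3=(-1,1,-1),\quad \mathbf s^4=(-1,-1,1).$$

Give the point $x$ the features $e_{x,k}=\langle\mathbf s^k,x\rangle$. For distinct points, $\mathbf z=x-y$ has no zero entry. The maximum of $|\langle\mathbf s^k,\mathbf z\rangle|$ is $\|\mathbf z\|_1$, and it is attained only at the one $k$ with $\mathbf s^k=\pm\operatorname{sign}(\mathbf z)$. For that $k$, the difference $\langle\mathbf s^k,\mathbf z\rangle$ is positive exactly when $z_1z_2z_3>0$.

**Majority:** Represent voter $a$ by distinct scores $\rho_a(x)$, with higher scores preferred. For each set $A$ of $h$ voters define the feature

$$e_{x,A}=\sum_{a\in A}\rho_a(x)-\sum_{a\notin A}\rho_a(x).$$

Given $x\ne y$, sort the differences $\rho_a(x)-\rho_a(y)$ as $z_1\ge\dots\ge z_{2h-1}$, and let $Z$ be their sum. The largest feature difference is $2(z_1+\dots+z_h)-Z$. The smallest is $2(z_h+\dots+z_{2h-1})-Z$. Hence $\Delta(x,y)=2z_h$. This is nonzero, and it is positive exactly when at least $h$ voters prefer $x$. $\square$

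### Proof of Theorem 5.2

*Proof.* The upper bound follows from Proposition 5.1 and Theorem 4.1. For the lower bound, we build a parity tournament $\mathbf T$ in which every item is beaten and every cyclic triangle has a common in-neighbour. We then replace each item by three points.

**Step 1: The tournament $\mathbf T$.** Fix $\tau_{ij}$ as in (2) with $d=4$. An item $x$ consists of a type $i\in[4]$ and three nonnegative integers $x_j$, indexed by $j\in[4]\setminus\{i\}$, with total $|x|\le10$. Put

$$\tilde x_j=1+x_j-\tfrac12\tau_{ij}+\tfrac1{100}|x|+\xi_{x,j},$$

where the $\xi_{x,j}\in(0,\frac1{200})$ are chosen so that all the numbers $\tilde x_j$ are distinct. These numbers are positive.

The sign vectors $\mathbf s^i$ and $\mathbf s^j$ of the previous proof agree in exactly one coordinate $t(i,j)$. For fixed $i$, the map $j\mapsto t(i,j)$ is a bijection onto $\{1,2,3\}$. Place an item $x$ of type $i$ at the point of $\mathbb R^3$ whose coordinate $t(i,j)$ equals $s^i_{t(i,j)}\tilde x_j$. No two points agree in any coordinate. Let $\mathbf T$ be their parity tournament.

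Suppose $x$ has type $i$ and $y$ has type $j\ne i$. In each of the two coordinates $t\ne t(i,j)$, the difference of their points has sign $s^i_t$. In coordinate $t=t(i,j)$ it has sign $s^i_t\operatorname{sign}(\tilde x_j-\tilde y_i)$. The entries of $\mathbf s^i$ have product $1$, so $x\succ y$ exactly when $\tilde x_j>\tilde y_i$. Since $\tilde x_j-\tilde y_i$ is within $0.11$ of $x_j-y_i-\tau_{ij}+\frac12$, we get:

- **(P1)** If $x$ has type $i$ and $y$ has type $j\ne i$, then $x\succ y$ if and only if $x_j\ge y_i+\tau_{ij}$.

If $x$ and $y$ have the same type, then $x\succ y$ exactly when $\prod_j(\tilde x_j-\tilde y_j)>0$. The factor $\tilde x_j-\tilde y_j$ has the sign of $x_j-y_j$ when $x_j\ne y_j$. When $x_j=y_j$ and $|x|\ne|y|$, it has the sign of $|x|-|y|$. For items of the same type this gives:

- **(P2)** If $|x|<|y|$ and $x_j>y_j$ for exactly one $j$, then $x\succ y$.
- **(P3)** If $|x|>|y|$ and $x_j\ge y_j$ for all $j$, then $x\succ y$.

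By (P1) and (2), the item of type $j-1$ that puts $10$ on entry $j$ beats every item of type $j$. So every item is beaten, and every triangle within one type has a common in-neighbour.

**Step 2: Cyclic triangles with more than one type.** This step uses no property of $\tau$ beyond $\tau_{ij}\in\{0,1\}$ and $\tau_{ij}+\tau_{ji}=1$. We may therefore rename the types.

**Case 1: Three types.** Let $x^1\succ x^2\succ x^3\succ x^1$, where $x^i$ has type $i$. Put $\sigma=x^1_4+x^2_4+x^3_4$. If $\sigma\le3$, the item $y$ of type $4$ with $y_i=x^i_4+1$ has total at most $6$ and beats all three.

Suppose $\sigma\ge4$. For $i\in\{1,2,3\}$ define a candidate $y^i$ of type $i$ by

$$y^i_j=x^j_i+\tau_{ij}\quad(j\in\{1,2,3\}\setminus\{i\}),\qquad y^i_4=0.$$

Then $\sum_i|y^i|=\sum_i|x^i|-\sigma+3<\sum_i|x^i|$. So $|y^i|<|x^i|\le10$ for some $i$, and this $y^i$ is an item. By (P1) it beats both $x^j$ with $j\ne i$.

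Also by (P1), for $j\in\{1,2,3\}\setminus\{i\}$ we have $y^i_j>x^i_j$ exactly when $x^i$ loses to $x^j$. The triangle is cyclic, so this happens for exactly one $j$. Since $y^i_4=0$, (P2) gives $y^i\succ x^i$.

**Case 2: Two types.** Let $p\succ q\succ r\succ p$, where $p,q$ have type $1$ and $r$ has type $2$. By (P1),

$$p_2<r_1+\tau_{12}\le q_2.\tag{5}$$

First suppose $q_2\le4$, so that $r_1\le4$. Define an item $y$ of type $2$ by

$$(y_1,y_3,y_4)=\begin{cases}(5,0,0)&\text{if }|r|\ge6,\\(r_1+5,\ r_3,\ r_4)&\text{if }|r|\le5.\end{cases}$$

It beats $r$, by (P2) in the first case and by (P3) in the second. It beats $p$ and $q$ by (P1), because $y_1\ge5>q_2>p_2$.

Now suppose $q_2\ge5$. Since $p\succ q$ and $\tilde p_2<\tilde q_2$, exactly one of $\tilde p_3-\tilde q_3$ and $\tilde p_4-\tilde q_4$ is positive. After swapping the names $3$ and $4$ if necessary, we have $p_3\le q_3$ and $p_4\ge q_4$.

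If $q_3+r_3\le8$, the item of type $3$ with $(y_1,y_2,y_4)=(q_3+1,r_3+1,0)$ beats all three. If $p_4+r_4\le8$, the item of type $4$ with $(y_1,y_2,y_3)=(p_4+1,r_4+1,0)$ does. So assume

$$q_3+r_3\ge9,\qquad p_4+r_4\ge9.$$

Using $|q|,|r|\le10$ and $q_2\ge5$, we obtain

$$\begin{aligned}|q|&\ge5+(9-r_3)+q_4\ \ge\ r_1+q_4+4,\\ p_4&\ge9-r_4\ \ge\ r_1+r_3-1\ \ge\ r_1+8-q_3\ \ge\ r_1+q_2+q_4-2\ \ge\ r_1+q_4+3.\end{aligned}$$

Let $y$ have type $1$ and $(y_2,y_3,y_4)=(r_1+\tau_{12},\,0,\,q_4+1)$. Then $|y|\le r_1+q_4+2<\min\{|p|,|q|\}$, so $y$ is an item. It beats $r$ by (P1). By (5) and the bound on $p_4$, it exceeds $p$ only in entry $2$, and it exceeds $q$ only in entry $4$. So it beats $p$ and $q$ by (P2).

Every cyclic triangle of $\mathbf T$ therefore has a common in-neighbour.

**Step 3: Pairs.** Let $p\succ q$, and choose an item $r$ that beats $p$. Either $r$ also beats $q$, or $p,q,r$ form a cyclic triangle. In both cases $\{p,q\}$ has a common in-neighbour.

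**Step 4: Substitution.** Replace each point $w$ of $\mathbf T$ by the cluster

$$w+\eta(0,1,2),\qquad w+\eta(1,2,0),\qquad w+\eta(2,0,1).$$

For small $\eta>0$ this gives a parity tournament $\mathbf T'$ in which each cluster is a cyclic triangle and arcs between clusters follow $\mathbf T$.

Let $S$ be a nonempty set of at most three points of $\mathbf T'$, and let $\bar S$ be the set of items of $\mathbf T$ whose clusters it meets. If $|\bar S|\le2$ or $\bar S$ is a cyclic triangle, then $\bar S$ has a common in-neighbour in $\mathbf T$. Any point in that item's cluster beats all of $S$.

Otherwise $\bar S$ is a transitive triangle, and $S$ has one point in each of its three clusters. Let $x\in S$ lie in the cluster that beats the other two. The point of that cluster which beats $x$ then beats all of $S$.

Hence $\gamma(\mathbf T')\ge4$. $\square$

### Proof of Corollary 5.3

*Proof.* Pálvölgyi & Gyárfás (2014, Corollary 2) prove that $g(3)\le30+2m$, where $m$ is the largest domination number of a parity tournament. Theorem 5.2 gives $m=4$, so $g(3)\le38$. The other bounds follow from Proposition 5.1 and Theorem 4.1, since $\binom53=10$ and $\binom74=35$. $\square$

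### Proof of Proposition 6.1

*Proof.* Existence follows from Theorem 4.1 applied to the sampled items. Fix a $d$-tuple of sample positions, with repetitions allowed, and condition on the items drawn there. Suppose the items they fail to dominate have total probability greater than $\varepsilon$. There are at least $m-d$ other draws, and the probability that all of them are dominated is at most $(1-\varepsilon)^{m-d}$. A union bound over the $m^d$ tuples completes the proof. $\square$
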